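# Large deviations of the harmonic ensemble for the Wasserstein distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants in the exponent, the upper tail of the Wasserstein distance between the empirical measure of the harmonic ensemble and the volume, on every smooth closed connected Riemannian manifold of dimension $d\ge2$. For $N$ points, $1\le p<\infty$ and $CN^{-1/d}\le\varepsilon\le c$, the quantity $-\log\mathbb P(W_p\ge\varepsilon)$ is comparable to $N^{1+1/d}\varepsilon^\alpha$, where $\alpha=\max\{2,\,p(d+1)/(p+d)\}$. The tail is therefore Gaussian exactly when $p\le 2d/(d-1)$. We also bound the mean of $W_2^2$, for any antisymmetric wave function, in terms of its excess kinetic energy. This yields two-sided tail bounds, for $p\le2$, for ground states of fermions with a Coulomb repulsion of any strength.

**Keywords:** Determinantal point process · Harmonic ensemble · Wasserstein distance · Large deviations · Electron gas

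## 1 Introduction

Determinantal point processes (DPPs) describe fermions that do not interact, and the exclusion principle makes their points repel. A basic question is how much more evenly they spread than independent points. One can measure this by the Wasserstein distance $W_p$ between the empirical measure $\mu_N=\frac1N\sum\delta_{x_i}$ and the volume.

The harmonic ensemble is the DPP generated by the first $N$ Laplace eigenfunctions of a compact manifold. Its expected Wasserstein distance is now known to have the optimal order $N^{-1/d}$. For $W_2$, this was shown on $\mathbb S^2$ by Borda, Grabner and Matzke [4]. García Arias [11] treated two-point homogeneous manifolds and homogeneous manifolds of dimension $d\ge3$, and later all compact manifolds of dimension $d\ge2$ and all finite $p$ [12].

The mean says little about the repulsion, since for $d\ge3$ independent points reach the same order. The difference lies in the probability of being far from uniform, which for independent points is exponential in $N$. On the round sphere the eigenfunctions are polynomials, and Berman's large deviation principle [2] gives the faster speed $N^{1+1/d}$ for deviations of fixed size. The same exponent appears in the hole probabilities of Euclidean free fermions [14]. A general smooth manifold has no such algebraic structure, and the general concentration inequalities for DPPs [5, 18] only give speed $N$. Deleporte and Lambert [8] obtain speed $N$ for free fermions in an external potential, and raise the question of their large deviations.

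We use the fact that the harmonic ensemble is the ground state of a many-body Hamiltonian. An exponential tilt of its law raises the energy by an explicit amount, and the exclusion principle limits how far that energy can move the points. The main contributions are the following.

- We find the order of $\log\mathbb P(W_p\ge\varepsilon)$ for $d\ge2$, all finite $p$, and all $\varepsilon$ between a large multiple of the mean and a small constant. There is a transition at $p=2d/(d-1)$.
- We deduce that the speed of large deviations is $N^{1+1/d}$ on every such manifold. We do not identify a rate function.
- We prove a transport inequality for $W_2$ that holds for every fermionic wave function, determinantal or not.
- For $p\le2$, we extend the optimal mean rate and the two-sided tail bounds to the electron gas.

Several ideas are borrowed. The energy identity is Agmon's [1], and its use for concentration resembles the transport-information inequalities of [15]. Lemma 7 adapts the positive density Lieb–Thirring inequality [9], using Rumin's method [20]. The lower bounds combine a weighted virial identity, as in [10], with the uncertainty principle, as in [19]. Multiscale transport bounds for hyperuniform processes appear in [6, 12]. For classical Coulomb gases, Wasserstein concentration was derived from a transport inequality in [7].

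## 2 Background

Let $\mathbb M$ be a smooth compact connected Riemannian manifold without boundary, of dimension $d\ge2$, scaled so that $\operatorname{Vol}(\mathbb M)=1$. The operator $\Delta=-\operatorname{div}\nabla$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and real orthonormal eigenfunctions $\varphi_m$. For $N\ge2$ we write
$$L=N^{1/d},\qquad k=\sqrt{\lambda_{N-1}},\qquad a_m=\big|\sqrt{\lambda_m}-k\big|,\qquad \Theta(s)=\min(s^2,|s|).$$
Constants, including those implicit in $\lesssim$ and $\approx$, depend only on $\mathbb M$ and $p$ unless we say otherwise. Functions also stand for multiplication operators, and $T_{mn}=\langle T\varphi_m,\varphi_n\rangle$.

We need the local Weyl law [16] and its version for gradients [21]. Uniformly in $x\in\mathbb M$ and $s\ge1$,
$$\sum_{\lambda_m\le s^2}\varphi_m(x)^2=c_ds^d+O(s^{d-1}),\qquad \sum_{s-1\le\sqrt{\lambda_m}\le s}\Big(\varphi_m(x)^2+\frac{|\nabla\varphi_m(x)|^2}{s^2}\Big)\lesssim s^{d-1}.\tag{1}$$

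### 2.1 The harmonic ensemble

Let $P$ be the orthogonal projection onto the span of $\varphi_0,\dots,\varphi_{N-1}$. The *harmonic ensemble* is the DPP with kernel $P(x,y)$. Its density on $\mathbb M^N$ is $\Psi_0^2$, where $\Psi_0=(N!)^{-1/2}\det(\varphi_{m-1}(x_i))_{m,i=1}^N$. We do not require the last eigenspace to be filled. By (1),
$$k\approx L,\qquad P(x,x)=N+O(L^{d-1}).\tag{2}$$
For bounded real $f$, set
$$X(f)=\sum_if(x_i)-\operatorname{tr}fP,\qquad \Lambda(f)=\log\mathbb E\,e^{2X(f)}.$$
The functional $\Lambda$ is convex. As for every finite projection DPP, $\operatorname{Var}X(f)=\|(1-P)fP\|_{HS}^2$.

### 2.2 Fermionic states

A *state* is an antisymmetric function $u\in H^1(\mathbb M^N)$ with $\|u\|_2=1$. We write $\mathbb E_u$ for the expectation under the density $|u|^2$. For real $u$, the operator $\gamma$ with kernel $N\int u(x,\cdot)u(y,\cdot)$ satisfies $\operatorname{tr}\gamma=N$ and the Pauli bound $0\le\gamma\le1$. Moreover $\mathbb E_u\sum f(x_i)=\operatorname{tr}f\gamma$ and $\|\nabla u\|_2^2=\sum\lambda_m\gamma_{mm}$. Hence the *excess kinetic energy* is
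$$\mathcal K(u):=\|\nabla u\|_2^2-\sum_{m<N}\lambda_m=\sum_m|\lambda_m-k^2|\,|(\gamma-P)_{mm}|.\tag{3}$$

Let $G(x,y)=\sum_{m\ge1}\varphi_m(x)\varphi_m(y)/\lambda_m$ be the Green function. For a suitable $C_0$, the function $G+C_0$ is comparable to $\operatorname{dist}^{2-d}$, or to $1+|\log\operatorname{dist}|$ if $d=2$. If $\Phi_s$ is the flow of a fixed smooth vector field, then, with a constant depending on the field,
$$|\partial_s^jG(\Phi_sx,\Phi_sy)|\lesssim G(x,y)+C_0,\qquad j\le2,\ |s|\le1.\tag{4}$$
Indeed, $G$ is the kernel of a pseudodifferential operator of order $-2$. Differentiating along the same field in both variables preserves this class of kernels.

The (spinless) *electron gas* with coupling $\omega\ge0$ has the Hamiltonian
$$H_\omega=\sum_i\Delta_i+\frac{\omega^2}N\sum_{i\ne j}G(x_i,x_j),$$
defined by its quadratic form on antisymmetric functions of finite energy. Ground states exist by compactness, and $\Psi_0$ is a ground state of $H_0$. The mean-field regime is $\omega\approx L$. After rescaling, $\omega\approx L^2$ is the gas at fixed density and charge.

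### 2.3 Wasserstein distance

For measures of equal mass, $W_p(\nu,\nu')^p$ is the infimum of $\int\operatorname{dist}^p\,d\pi$ over their couplings $\pi$. We abbreviate $W_p=W_p(\mu_N,\operatorname{Vol})$. Every configuration satisfies $W_p\ge W_1\gtrsim L^{-1}$; see [11].

As in [13], it is convenient to add a background. For probability measures put $\widetilde W(\nu,\nu')=W_p(\nu+\operatorname{Vol},\nu'+\operatorname{Vol})$, so that $\widetilde W(\nu,\nu')\le W_p(\nu,\nu')$. The triangle inequality through $(\mu_N+\operatorname{Vol})/2$ gives $W_p\le2^{-1/p}\big(W_p+\widetilde W(\mu_N,\operatorname{Vol})\big)$, and therefore
$$W_p\lesssim\widetilde W(\mu_N,\operatorname{Vol}).\tag{5}$$
For smooth densities and $p>1$, with conjugate exponent $p'$,
$$\widetilde W(\nu,\nu')\le\|\nu-\nu'\|_{-1,p}:=\sup_{\|\nabla h\|_{p'}\le1}\int h\,d(\nu-\nu').\tag{6}$$
To see this, write $\nu-\nu'$ as the divergence of a field with that $L^p$ norm. Then use the Benamou–Brenier bound along the segment from $\nu+\operatorname{Vol}$ to $\nu'+\operatorname{Vol}$, where the density is at least $1$.

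## 3 Main results

Define
$$p_*=\frac{2d}{d-1},\qquad \alpha=\begin{cases}2&\text{if }1\le p\le p_*,\\[2pt] \dfrac{p(d+1)}{p+d}&\text{if }p_*\le p<\infty.\end{cases}$$

**Theorem 1.** *Let $1\le p<\infty$. There are constants $c,C>0$ such that the harmonic ensemble on $\mathbb M$ satisfies*
$$\exp\big(-CN^{1+\frac1d}\varepsilon^\alpha\big)\le\mathbb P(W_p\ge\varepsilon)\le\exp\big(-cN^{1+\frac1d}\varepsilon^\alpha\big)$$
*whenever $CN^{-1/d}\le\varepsilon\le c$. The upper bound holds for all $\varepsilon\ge CN^{-1/d}$.*

For $p\le p_*$, the lower bound comes from a small change of density on a macroscopic region. For $p>p_*$, it comes from one ball of radius about $\varepsilon^{p/(p+d)}$ that loses a fixed fraction of its points. Integrating the upper bound recovers the estimate $\mathbb EW_p\lesssim N^{-1/d}$ of [12].

**Corollary 2.** *Let $\mathcal U$ be a nonempty weakly open set of probability measures whose closure does not contain $\operatorname{Vol}$. For the harmonic ensemble and $N$ large, $-\log\mathbb P(\mu_N\in\mathcal U)\approx N^{1+1/d}$, with constants depending on $\mathcal U$.*

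The next result shows that optimal equidistribution does not need a determinantal structure. It holds whenever the excess kinetic energy per particle is bounded.

**Theorem 3.** *Every state $u$ satisfies*
$$\mathbb E_uW_2^2\lesssim N^{-\frac2d}\Big(1+\frac{\mathcal K(u)}N\Big).$$

**Theorem 4.** *Let $\omega\ge0$ and $1\le p\le2$, and draw the points from any ground state of $H_\omega$. Then $\mathbb EW_p\approx N^{-1/d}$, and*
$$\exp\big(-CN(N^{\frac1d}+\omega)\varepsilon^2\big)\le\mathbb P(W_p\ge\varepsilon)\le\exp\big(-cN(N^{\frac1d}+\omega)\varepsilon^2\big)$$
*whenever $CN^{-1/d}\le\varepsilon\le c$. The constants depend only on $\mathbb M$.*

## 4 Proofs

The law of a complex state is a mixture of the laws of its normalized real and imaginary parts, and its energy splits in the same way. We may therefore assume that all states are real. By enlarging the constants, we may also assume that $N$ is large.

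### 4.1 Tilting a ground state

Let $\Psi$ be a ground state of $H_\omega$ with energy $E$, and let $q\ge0$ be the quadratic form of $H_\omega-E$. When $\omega=0$, we have $q=\mathcal K$ on states.

For a smooth function $f$ on $\mathbb M$, let $F=\sum f(x_i)$ and let $\Phi_s$ be the flow of $\nabla f$. The unitary group
$$U_su=u(\Phi_sx_1,\dots,\Phi_sx_N)\prod_i\operatorname{Jac}\Phi_s(x_i)^{1/2}$$
preserves antisymmetry and has generator $A=\nabla F\cdot\nabla+\frac12\operatorname{div}\nabla F$. For a state of finite energy, a change of variables gives
$$q(U_su)=\sum_i\int|\nabla_iu+u\,\zeta_s(x_i)|_s^2+\frac{\omega^2}N\sum_{i\ne j}\int G(\Phi_{-s}x_i,\Phi_{-s}x_j)\,u^2-E.\tag{7}$$
Here the norm $|\cdot|_s$ comes from the differential of the flow, and the vector field $\zeta_s$ from the logarithmic gradient of its Jacobian. Both are smooth in $s$, and they do not depend on $s$ outside $\operatorname{supp}f$. By (4), the function $\phi(s)=q(U_su)$ is $C^2$.

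**Lemma 5.** *Let $F$ be a symmetric Lipschitz function on $\mathbb M^N$ and let $t>0$. Put $u=e^{tF}\Psi/\|e^{tF}\Psi\|_2$ and $J=\mathbb E_u|\nabla F|^2$. Then $q(u)=t^2J$.*

*If $F=\sum f(x_i)$ with $f$ smooth and $J>0$, then for $0<s_0\le1$,*
$$\frac{J^2}{\operatorname{Var}_uF}\le\frac{tJ}{s_0}+\frac{s_0}{2t}\sup_{|s|\le s_0}|\phi''(s)|+t\,\mathbb E_u\big|\nabla F\cdot\nabla|\nabla F|^2\big|.\tag{8}$$

*Proof.* For $v$ in the form domain we have $q(\Psi,e^{tF}v)=0$. Expanding the gradients, we get
$$q(u,v)=t^2\int|\nabla F|^2uv-t\int\nabla F\cdot(v\nabla u-u\nabla v).$$
Taking $v=u$ proves the first claim.

For smooth $F$, the identity says that $q(u,v)=\langle g,v\rangle$ with $g=t^2|\nabla F|^2u-2tAu\in L^2$. Since $q(U_su-u)\ge0$, we have $\phi(s)\ge2\langle g,U_su\rangle-q(u)$, with equality at $s=0$. Both sides are differentiable, so $\phi'(0)=2\langle g,Au\rangle$.

For smooth $h$, integration by parts gives $2\langle hu,Au\rangle=-\mathbb E_u\nabla F\cdot\nabla h$. The choices $h=|\nabla F|^2$ and $h=F-\mathbb E_uF$ yield
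$$4t\|Au\|_2^2=-\phi'(0)-t^2\,\mathbb E_u\nabla F\cdot\nabla|\nabla F|^2,\qquad J^2\le4\|Au\|_2^2\operatorname{Var}_uF.$$
Finally, $\phi(\pm s_0)\ge0$ and Taylor's formula give $|\phi'(0)|\le\phi(0)/s_0+\frac{s_0}2\sup|\phi''|$. Together these prove (8). ∎

### 4.2 The energy needed to change the density

We start with two estimates for the harmonic ensemble. They are variants of bounds in [8] and [5].

**Lemma 6.** *For Lipschitz $f$,*
$$\operatorname{Var}X(f)\lesssim L^{d-1}\|f\|_2\big(\|f\|_2+\|\nabla f\|_2\big),\qquad \Lambda(f)\le2e^{4\|f\|_\infty}\operatorname{Var}X(f).$$

*Proof.* For $m<N\le n$ we have $\lambda_n-\lambda_m\ge a_m\sqrt{\lambda_n}$ and
$$(\lambda_n-\lambda_m)f_{mn}=\int\nabla f\cdot(\varphi_m\nabla\varphi_n-\varphi_n\nabla\varphi_m).$$
Bessel's inequality for the orthonormal systems $\nabla\varphi_n/\sqrt{\lambda_n}$ and $\varphi_n$ gives
$$a_m^2\sum_{n\ge N}f_{mn}^2\le2\int|\nabla f|^2\big(\varphi_m^2+k^{-2}|\nabla\varphi_m|^2\big).$$
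Also $\sum_nf_{mn}^2=\int f^2\varphi_m^2$. By (1), the indices $m<N$ with $j\le a_m<j+1$ contribute at most $CL^{d-1}\min(\|f\|_2^2,\,j^{-2}\|\nabla f\|_2^2)$ to the variance. Summing over $j\ge0$ proves the first bound.

The law tilted by $e^{2tX(f)}$ is the DPP of the projection $P_t$ onto $e^{tf}\operatorname{Ran}P$. Thus $\partial_t^2\Lambda(tf)=4\|(1-P_t)fP_t\|_{HS}^2$. Moreover,
$$(1-P_t)fP_t=(1-P_t)e^{tf}\,(1-P)fP\,e^{-tf}P_t.$$
Take Hilbert–Schmidt norms and integrate twice in $t$. ∎

**Lemma 7.** *Let $u$ be a state, and write $\mathcal K=\mathcal K(u)$, $\rho(x)=N\int u(x,\cdot)^2$ and $\tau(x)=N\int|\nabla_1u(x,\cdot)|^2$. For bounded $h\ge0$,*
$$\int h\,(L^2\rho+\tau)\lesssim L^{d+2}\|h\|_1+\mathcal K\|h\|_\infty.\tag{9}$$
*For Lipschitz $f$ and $1\le w\le L$,*
$$|\operatorname{tr}f(\gamma-P)|\lesssim wL^{d-1}\|f\|_1+\sqrt{L^{d-2}\mathcal K}\,\Big(\|f\|_2^2+\frac{\|f\|_2\|\nabla f\|_2}w\Big)^{1/2}+\frac{\mathcal K}{L^2}\|f\|_\infty.\tag{10}$$

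*Proof.* Split each eigenfunction of $\gamma$ into its parts with $\lambda_m\le4k^2$ and $\lambda_m>4k^2$. By $\gamma\le1$ and (1), the first parts contribute $O(L^{d+2})$ to $L^2\rho+\tau$ at every point. The contribution of the second parts has integral at most $2\sum_{\lambda_m>4k^2}(L^2+\lambda_m)\gamma_{mm}\lesssim\mathcal K$. This proves (9).

For (10), put $D=\gamma-P$ and $\Gamma=(1-P)\gamma(1-P)+P(1-\gamma)P$. Then $0\le\Gamma\le1$. From $\gamma^2\le\gamma$, $(1-\gamma)^2\le1-\gamma$ and (3) we obtain
$$\|D\varphi_m\|_2^2\le|D_{mm}|=\Gamma_{mm},\qquad\sum_ma_m\Gamma_{mm}\le\mathcal K/k.\tag{11}$$
If $\varrho(x)=\Gamma(x,x)$ is the density of $\Gamma$, then
$$|\operatorname{tr}fD|\le\int|f|\varrho+2\Big|\sum_{m<N\le n}D_{mn}f_{mn}\Big|.$$
Let $\Pi_s$ be the projection onto the $\varphi_m$ with $a_m\le s$. By (1), $\Pi_s(x,x)\le C_1(1+s)L^{d-1}$ for $0\le s\le L$.

*The first term.* Let $\varrho_s$ be the density of $(1-\Pi_s)\Gamma(1-\Pi_s)$. Splitting the eigenfunctions of $\Gamma$ as before gives $\varrho\le2\varrho_s+2\Pi_s(x,x)$. With $y=\big(\varrho/(2C_1N)-1/L\big)_+$, this implies $\varrho_s\ge C_1N(y-s/L)_+$ for $s\le L$. Therefore
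$$\frac{\mathcal K}k\ge\sum_ma_m\Gamma_{mm}=\int_0^\infty\!\!\int\varrho_s\,dx\,ds\ge\frac{C_1NL}2\int\Theta(y).$$
So $\int\Theta(y)\lesssim\mathcal KL^{-d-2}$, while $\varrho\lesssim L^{d-1}+Ny$. Treating the sets $\{y\le1\}$ and $\{y>1\}$ separately, we find
$$\int|f|\varrho\lesssim L^{d-1}\|f\|_1+\sqrt{L^{d-2}\mathcal K}\,\|f\|_2+L^{-2}\mathcal K\|f\|_\infty.$$

*The second term.* The pairs with $a_m,a_n\le w$ sum to $\operatorname{tr}(f\,\Pi_wT\Pi_w)$, where $T=PD(1-P)$ has norm at most $1$. This is bounded by $\int|f|\,\Pi_w(x,x)\,dx\lesssim wL^{d-1}\|f\|_1$. Over the remaining pairs, (11) gives $\sum D_{mn}^2\le\mathcal K/(kw)$. The Cauchy–Schwarz inequality and Lemma 6 finish the proof. ∎

Let $u_f$ be the state proportional to $e^{X(f)}\Psi_0$, and let $\gamma_f$ be its one-body operator. The derivative of $\Lambda$ at $f$ in the direction $h$ is $2\operatorname{tr}h(\gamma_f-P)$. Lemma 5 gives $\mathcal K(u_f)=\int|\nabla f|^2\rho$. If $\kappa_0>0$ is small, the last term of (9) can be absorbed, and so
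$$\mathcal K(u_f)\lesssim L^d\|\nabla f\|_2^2\qquad\text{whenever }\|\nabla f\|_\infty\le\kappa_0L.\tag{12}$$

### 4.3 A multiscale transport bound

A *scale* is a number $r=2^{-j}\in[1/L,1]$, and we always write $R=rL$. For each scale, a maximal $r$-separated set provides a smooth partition of unity $\{\chi\}$ with supports in balls of radius $2r$, with $|\nabla\chi|\lesssim1/r$ and with $\int\chi\gtrsim r^d$. For $r=2$ we use the partition $\{1\}$.

Let $\mathcal Q_r$ be the set of pairs $Q=(\chi,\chi')$, taken from the partitions for $r$ and $2r$, such that $\psi_Q:=\chi\chi'$ is not identically zero. Put
$$r_Q=r,\qquad R_Q=R,\qquad\sigma_Q=\frac{\chi}{\int\chi},\qquad\sigma'_Q=\frac{\chi'}{\int\chi'},\qquad z_Q=r^{-d}\int\psi_Q\,d(\mu_N-\operatorname{Vol}).$$
Choose a ball $B_Q$ of radius $Cr$ that contains the supports of $\chi$ and $\chi'$. At each scale these balls have bounded overlap, $\#\mathcal Q_r\lesssim r^{-d}$, and $\sum\psi_Q=1$.

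**Lemma 8.** *Let $p\ge2$, and let $r_0$ be a scale or $r_0=2$. Every configuration satisfies*
$$W_p\lesssim\frac1L+\sum_{r<r_0}r\Big(r^d\sum_{Q\in\mathcal Q_r}\min(|z_Q|^p,|z_Q|)\Big)^{1/p}+\Big\|\sum_{r_Q\ge r_0}r_Q|z_Q|\mathbf 1_{B_Q}\Big\|_p.$$

*Proof.* Let $\nu_r=\sum_\chi\mu_N(\chi)\,\chi/\int\chi$, summed over the partition for $r$. Then $\nu_2=\operatorname{Vol}$, and $W_p(\mu_N,\nu_r)\lesssim1/L$ at the smallest scale. The same averaging leaves $\operatorname{Vol}$ unchanged, so
$$\nu_r-\nu_{2r}=\sum_{Q\in\mathcal Q_r}\mu_N(\psi_Q)(\sigma_Q-\sigma_Q')=\sum_{Q\in\mathcal Q_r}r^dz_Q(\sigma_Q-\sigma'_Q).$$
The Poincaré inequality gives $|\int h(\sigma_Q-\sigma_Q')|\lesssim r_Q^{1-d}\int_{B_Q}|\nabla h|$. Hence, for sums over any set of indices,
$$\Big\|\sum r_Q^dz_Q(\sigma_Q-\sigma_Q')\Big\|_{-1,p}\lesssim\Big\|\sum r_Q|z_Q|\mathbf 1_{B_Q}\Big\|_p.\tag{13}$$
By (6), the last term in the lemma bounds $\widetilde W(\nu_{r_0},\operatorname{Vol})$.

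For $r<r_0$ we go from $\nu_r$ to $\nu_{2r}$ in two steps. First, for each $Q$ with $z_Q>1$, move $r^dz_Q\sigma_Q$ to $r^dz_Q\sigma'_Q$. This mass is available because $r^dz_Q\le\mu_N(\psi_Q)$, and moving it costs $O(r^{p+d}z_Q)$. The remaining indices have $-C\le z_Q\le1$, and for them we use (6), (13) and bounded overlap. This bounds $\widetilde W(\nu_r,\nu_{2r})$ by the term of scale $r$. Add the estimates and use (5). ∎

### 4.4 The upper bound

The following estimate allows test functions much larger than those covered by Lemma 6.

**Proposition 9.** *There are $\kappa\in(0,1)$ and $C_2\ge1$ such that*
$$\Lambda\Big(\sum c_Q\psi_Q\Big)\le C_2\sum R_Q^{d-1}c_Q^2$$
*in each of the following cases:*

*(a) every nonzero coefficient has $|c_Q|\ge1$, and $\sum_rR^{-1}\max_{Q\in\mathcal Q_r}|c_Q|\le2\kappa$;*

*(b) only one scale occurs, and $|c_Q|\le\kappa R$.*

*Proof.* In case (a), define
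$$f_r=\sum_{Q\in\mathcal Q_r}c_Q\psi_Q,\qquad h_r=\sum_{r'\ge r}f_{r'},\qquad S_r^2=r^{d-1}\sum_{Q\in\mathcal Q_r}c_Q^2,\qquad T_r=\sum_{r'\ge r}\Big(\frac r{r'}\Big)^{1/2}S_{r'}.$$
Bounded overlap and $|c_Q|\le c_Q^2$ give
$$\|f_r\|_1\lesssim rS_r^2,\qquad\|f_r\|_2+r\|\nabla f_r\|_2\lesssim r^{1/2}S_r,\qquad\|f_r\|_\infty\lesssim R.$$
We also have $\|\nabla h_r\|_\infty\lesssim\kappa L$. For small $\kappa$, (12) therefore gives $\mathcal K(u_{h_r})\lesssim L^dT_r^2/r$. By convexity and (10) with $w=1/r$,
$$\Lambda(h_r)-\Lambda(h_{2r})\le2\operatorname{tr}f_r(\gamma_{h_r}-P)\lesssim L^{d-1}\big(S_r^2+S_rT_r+T_r^2\big).$$
Now sum over $r$. Young's convolution inequality gives $\sum T_r^2\lesssim\sum S_r^2$, which proves the claim.

In case (b), write the function as $f'+f''$, where $f'$ contains the terms with $|c_Q|\ge1/2$. Then $2\Lambda(f'+f'')\le\Lambda(2f')+\Lambda(2f'')$. Apply (a) to $2f'$ and Lemma 6 to $2f''$. ∎

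*Proof of the upper bound in Theorem 1.* We may assume $p\ge2$. Fix $L^{-\alpha}\le\beta\le1$ and a scale $r_0$ with $r_0^{d+1}\approx\beta$. Since $\alpha<d+1$, the number $R_0=r_0L$ is at least a positive power of $L$. We will prove that
$$W_p\lesssim\beta^{1/\alpha}\quad\text{with probability at least }1-e^{-L^{d+1}\beta/2}.\tag{14}$$
The result then follows with $\beta=(\varepsilon/C)^\alpha$, taking $C$ larger than the diameter. Put $\xi_Q=|X(\psi_Q)|/R_Q^d$. By (2), $|z_Q|\le\xi_Q+C/L$.

**Step 1: a union bound.** Take a set of indices $\mathcal Q$ and numbers $0<\delta\le b$ with $\delta^2R_Q^{d-1}\ge1$ on $\mathcal Q$. Suppose that Proposition 9 applies to every vector in $(\delta\mathbb Z\cap[-b,b])^{\mathcal Q}$. Let $Z$ be the maximum over these vectors of
$$\sum_Q\big(2c_QX(\psi_Q)-2C_2R_Q^{d-1}c_Q^2\big).$$
Replacing the maximum of the exponentials by their sum gives
$$\mathbb Ee^Z\le\prod_Q\sum_{n\in\mathbb Z}e^{-R_Q^{d-1}\delta^2n^2}\le\exp\Big(4\sum_Qe^{-\delta^2R_Q^{d-1}}\Big).$$
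To bound $Z$ from below, set $c_Q=0$ unless $\xi_Q\ge2C_2\delta/R_Q$. In that case, give $c_Q$ the sign of $X(\psi_Q)$, and let $|c_Q|$ be the largest multiple of $\delta$ not exceeding $\min(R_Q\xi_Q/(2C_2),\,b)$. By Markov's inequality, outside an event of probability $e^{-L^{d+1}\beta}$,
$$\sum_{\xi_Q\ge2C_2\delta/R_Q}r_Q^{d+1}\,\xi_Q\min\Big(\xi_Q,\frac b{R_Q}\Big)\lesssim\beta+L^{-d-1}\sum_Qe^{-\delta^2R_Q^{d-1}}.\tag{15}$$

Call $Q$ *small* if $\xi_Q<2C_2R_Q^{-5/4}$, *large* if $\xi_Q\ge2C_2/R_Q$, and *medium* otherwise. First apply (15) to each $\mathcal Q_r$, with $\delta=R^{-1/4}$ and $b=\kappa R$. This gives
$$Y_r:=r^d\sum_{Q\in\mathcal Q_r\text{ not small}}\Theta(\xi_Q)\lesssim\frac\beta r+e^{-\sqrt R}.\tag{16}$$
If $\delta>b$, then $R$ is bounded and (16) follows from the deterministic bound $Y_r\le2$.

Next apply (15) to all scales $r\ge r_0$ together, with $\delta=1$ and $b=\kappa R_0$. Its right side is $O(\beta)=O(r_0^{d+1})$. Looking at a single term shows that $\xi_Q\lesssim r_0/r_Q$ for each large $Q$. Hence
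$$\sum_{Q\text{ large},\ r_Q\ge r_0}r_Q^{d+1}\xi_Q^2\lesssim\beta.\tag{17}$$
We have excluded $O(\log L)$ events, so (16) and (17) hold with the probability required in (14). It remains to insert them in Lemma 8.

**Step 2: all terms except those in (17).** The errors $C/L$ and the small indices contribute at most a constant times
$$\sum_rr\big(L^{-1}+R^{-5/4}\big)\lesssim L^{-1}.$$
Since $\min(s^p,s)\le\Theta(s)$ for $s\ge0$, the other indices with $r<r_0$ contribute at most a constant times
$$\sum_{r<r_0}rY_r^{1/p}\lesssim r_0^{1-1/p}\beta^{1/p}+L^{-1}\approx r_0^{1+d/p}+L^{-1}.$$
For $r\ge r_0$ we have $Y_r\lesssim\beta/r$. The medium indices at these scales contribute at most a constant times
$$\sum_rr\big(R^{2-p}\beta/r\big)^{1/p}=\sum_r\big(rL^{2-p}\beta\big)^{1/p}\lesssim L^{-1}+\beta^{1/2}.$$

**Step 3: the terms in (17).** For $r\ge r_0$, let $g_r=\sum\xi_Q\mathbf 1_{B_Q}$, summed over the large $Q\in\mathcal Q_r$. Put $v=\sum rg_r$ and $h=(\sum rg_r^2)^{1/2}$. By (17), $\int h^2\lesssim\beta$ and $g_r\lesssim\beta^{1/2}r^{-(d+1)/2}$. As in Hedberg's proof of the Sobolev inequality,
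$$v\lesssim\sum_{r\ge r_0}\min\big(r^{1/2}h,\ \beta^{1/2}r^{-(d-1)/2}\big)\lesssim\min\big(\beta^{\frac1{2d}}h^{\frac{d-1}d},\ r_0\big).$$
The first bound gives $\|v\|_{p_*}\lesssim\beta^{1/2}$, which covers $p\le p_*$. For $p>p_*$, the second then gives $\int v^p\lesssim r_0^{p-p_*}\beta^{p_*/2}\approx r_0^{p+d}$.

Altogether, $W_p\lesssim L^{-1}+\beta^{1/2}+r_0^{1+d/p}\lesssim\beta^{1/\alpha}$. This is (14). ∎

### 4.5 The lower bound

*Proof of the lower bound in Theorem 1.* Fix $r_*\le1$ smaller than the injectivity radius. Let $r\le r_*$, not necessarily dyadic, and suppose that $R=rL$ exceeds a large constant. Take a smooth bump $0\le\psi\le1$, supported in a ball $B$ of radius $r$, with $|\nabla^j\psi|\lesssim_jr^{-j}$ and $\int|\nabla\psi|^2\approx r^{d-2}$.

We apply Lemma 5 to $\Psi_0$, with $F=-\sum\psi(x_i)$ and $0<t\le\kappa_1R$ for a small constant $\kappa_1$. By (12) and (9),
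$$t^2J=\mathcal K(u)\lesssim t^2L^2R^{d-2},\qquad\int_B(L^2\rho+\tau)\lesssim L^2R^d.$$
Inequality (10), with $w=1/r$, then gives
$$|\operatorname{tr}h(\gamma-P)|\lesssim(1+t)R^{d-1}\qquad\text{for }h=\psi\text{ and }h=r^2|\nabla\psi|^2.\tag{18}$$
Since $\kappa_1$ is small and $R$ is large, the second choice and (2) show that $J\approx r^{-2}R^d$.

Now consider (7) with $\omega=0$ and $|s|\le r^2$. Rescale lengths by $r$ and time by $r^2$. This shows that, for $j\le2$, the $j$-th derivatives in $s$ of $|\cdot|_s^2$ and of $\zeta_s$ are $O(r^{-2j})$ and $O(r^{-2j-1})$ respectively. Hence
$$|\phi''(s)|\lesssim r^{-4}\int_B(\tau+r^{-2}\rho)\lesssim r^{-4}L^2R^d.$$
Also $\mathbb E_u\big|\nabla F\cdot\nabla|\nabla F|^2\big|\lesssim r^{-4}\int_B\rho\lesssim r^{-4}R^d$. With $s_0=r^2t/R$, each term on the right of (8) is $O(r^{-4}R^{d+1})$. We conclude that
$$\partial_t^2\Lambda(-t\psi)=4\operatorname{Var}_uF\gtrsim R^{d-1}.$$
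On the other hand, (18) gives $\partial_t\Lambda(-t\psi)\lesssim(1+t)R^{d-1}$. Thus
$$\Lambda(-t\psi)\approx t^2R^{d-1},\qquad1\le t\le\kappa_1R.$$

For $1\le t\le\kappa_1R/2$, the Paley–Zygmund inequality gives
$$\mathbb P\Big(e^{-2tX(\psi)}\ge\tfrac12e^{\Lambda(-t\psi)}\Big)\ge\tfrac14e^{2\Lambda(-t\psi)-\Lambda(-2t\psi)}\ge e^{-Ct^2R^{d-1}}.$$
On this event $-X(\psi)\gtrsim tR^{d-1}$. If $t$ exceeds a large constant, (2) then gives $\int\psi\,d(\operatorname{Vol}-\mu_N)\gtrsim r^dt/R$. For an optimal coupling $\pi$ of $\operatorname{Vol}$ and $\mu_N$,
$$\int\psi\,d(\operatorname{Vol}-\mu_N)\lesssim r^{-1}\int_{B\times\mathbb M}\operatorname{dist}\,d\pi\lesssim r^{d-1-d/p}\,W_p.$$
Therefore
$$\mathbb P\Big(W_p\ge c\,\frac tR\,r^{1+d/p}\Big)\ge e^{-Ct^2R^{d-1}}.$$
If $p\le p_*$, choose $r=r_*$ and $t=C'\varepsilon L$. If $p>p_*$, choose $r=(C'\varepsilon)^{p/(p+d)}$ and $t=\kappa_1R/2$. Here $C'$ is a large constant. Both choices are admissible in a range $C/L\le\varepsilon\le c$, and both give $t^2R^{d-1}\approx L^{d+1}\varepsilon^\alpha$. ∎

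*Proof of Corollary 2.* The upper bound on the probability follows from Theorem 1.

For the lower bound, note that $\mathcal U$ contains a finitely supported measure. Take small disjoint balls $B_j$ around its atoms. For large $N$ there are integers $N_j$ with sum $N$ such that $\mu_N\in\mathcal U$ whenever each $B_j$ contains $N_j$ points. By Andréief's identity, the probability of this event is the coefficient of $\prod y_j^{N_j}$ in $\det(\sum y_jM_j)$, where $M_j=(\int_{B_j}\varphi_m\varphi_n)_{m,n<N}$.

The spectral inequality [17] states that $\int_{B_j}h^2\ge e^{-CL}\int_{\mathbb M}h^2$ for $h\in\operatorname{Ran}P$, with $C$ depending on $B_j$. Thus $M_j-e^{-CL}I$ is positive semidefinite. By the Cauchy–Binet formula, the determinant of a linear combination of positive semidefinite matrices has nonnegative coefficients. Our coefficient is therefore at least $e^{-CLN}$. ∎

### 4.6 The transport inequality

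*Proof of Theorem 3.* Fix a scale $r$, and put $\eta=\max(r,R^{-1/2})$ and $w=\eta/r$.

We first control the means of the $z_Q$. For a state $v$, let $Y(v)=r^d\sum_{Q\in\mathcal Q_r}\Theta(\mathbb E_vz_Q)$. Let $c_Q$ be $\mathbb E_vz_Q$ truncated to $[-1,1]$, and let $f=\sum c_Q\psi_Q$. Then
$$Y(v)=\mathbb E_v\int f\,d(\mu_N-\operatorname{Vol}),\qquad\|f\|_\infty\le1,\qquad\|f\|_2+r\|\nabla f\|_2\lesssim\sqrt{Y(v)}.$$
Apply (2) and (10), use $\|f\|_1\le\|f\|_2$, and absorb the factors $\sqrt{Y(v)}$. The result is
$$R^2\,Y(v)\lesssim\eta^2+\frac{r^2}\eta\,\frac{\mathcal K(v)}N.\tag{19}$$

To pass from means to fluctuations, we condition on a noisy observation of the $z_Q$. Let $g$ be the square root of the centered Gaussian density of variance $R^{-d-1}$. For $y\in\mathbb R^{\mathcal Q_r}$, set
$$u_y=u\prod_Qg(z_Q-y_Q),\qquad v_y=u_y/\|u_y\|_2.$$
The factor multiplying $u$ is symmetric, so $v_y$ is a state. If $y$ equals $(z_Q)$ plus independent Gaussian noise of that variance, then $y$ has density $\|u_y\|_2^2$, and $v_y^2$ is the conditional law of the points.

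Since $\int g^2=1$, $\int gg'=0$ and $\int g'^2=R^{d+1}/4$, averaging over $y$ gives
$$\mathbb E\,\mathcal K(v_y)=\mathcal K(u)+\frac{R^{d+1}}4\,\mathbb E_u\sum_Q|\nabla z_Q|^2\le\mathcal K(u)+CNr^{-2}R^{1-d}.$$
The conditional mean predicts $z_Q$ at least as well as $y_Q$ does, so $\mathbb E|z_Q-\mathbb E_{v_y}z_Q|^2\le R^{-d-1}$. Using $\Theta(s+s')\le4\Theta(s)+4s'^2$, inequality (19) and $d\ge2$, we obtain
$$R^2\,\mathbb E_u\Big[r^d\sum_Q\Theta(z_Q)\Big]\lesssim R^{1-d}+\eta^2+\frac1\eta\Big(r^2\frac{\mathcal K(u)}N+R^{1-d}\Big)\lesssim\big(r+R^{-1/2}\big)\Big(1+\frac{\mathcal K(u)}N\Big).$$
The sum of $(r+R^{-1/2})^{1/2}$ over all scales is bounded. Lemma 8 with $p=2$ and $r_0=2$, together with Minkowski's inequality, completes the proof. ∎

## 5 The electron gas

Fix $\omega\ge0$ and put $\Omega=L+\omega$. We keep the notation of Section 4.1. The determinantal structure is no longer available, and the next lemma takes its place.

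**Lemma 10.** *We have $E\le CN\Omega^2$, and every state of finite energy satisfies*
$$\mathbb E_uW_2^2\lesssim\frac1{L^2}+\frac{q(u)}{N\Omega^2}.$$

*Proof.* Let $p_t$ be the heat kernel, let $\theta=L^{-2}$, and set $G_\theta=\int_\theta^\infty(p_t-1)\,dt$. Define
$$\mathcal E=\iint G_\theta\,d\mu_N\,d\mu_N=\sum_{m\ge1}\frac{e^{-\theta\lambda_m}}{\lambda_m}\,\mu_N(\varphi_m)^2.$$
Borda's smoothing inequality [3, Theorem 5] gives $W_2^2\lesssim L^{-2}+\mathcal E$.

The short-time expansion of the heat kernel gives $G_\theta(x,x)=g_N+O(L^{d-2})$, where $g_N=\frac1{4\pi}\log N$ if $d=2$ and $g_N=0$ otherwise. Since $G=G_\theta+\int_0^\theta p_t\,dt-\theta$,
$$V:=\frac1{N^2}\sum_{i\ne j}G(x_i,x_j)+\frac{g_N}N=\mathcal E+\frac1{N^2}\sum_{i\ne j}\int_0^\theta p_t(x_i,x_j)\,dt+O(L^{-2}).$$
In particular $V\ge\mathcal E-CL^{-2}$.

In the state $\Psi_0$ the second intensity is $O(N^2)$, so the heat kernel term has mean $O(\theta)$. By Lemma 6, (2) and Weyl's law,
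$$\mathbb E_{\Psi_0}\mathcal E\lesssim N^{-2}\Big(L^{d-1}\sum_{m\ge1}\frac{e^{-\theta\lambda_m}}{\sqrt{\lambda_m}}+\int(P(x,x)-N)^2\,dx\Big)\lesssim L^{-2}.$$
Thus $\mathbb E_{\Psi_0}V\lesssim L^{-2}$. Using $\Psi_0$ as a trial state, we get $E\le CN\Omega^2$ and
$$\mathcal K(u)+N\omega^2\,\mathbb E_u\mathcal E\le q(u)+CN\omega^2L^{-2}.$$
If $\omega\le L$, keep the first term on the left and apply Theorem 3. If $\omega>L$, keep the second and apply the smoothing inequality. ∎

*Proof of Theorem 4.* Lemma 10 with $u=\Psi$, together with $W_1\gtrsim L^{-1}$, gives the order of the mean.

Now let $F$ be symmetric and Lipschitz with $|\nabla F|^2\lesssim N$. By Lemmas 5 and 10, the state $u\propto e^{tF}\Psi$ satisfies
$$\mathbb E_uW_2\lesssim\frac1L+\frac t\Omega,\qquad t\ge0.\tag{20}$$

For the upper bound take $F=NW_2$. Matching the points of two configurations by their labels shows that $|\nabla F|^2\le N$. Since $\partial_t\log\mathbb Ee^{2tF}=2\mathbb E_uF$, inequality (20) gives
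$$\log\mathbb Ee^{2tNW_2}\lesssim N\Big(\frac tL+\frac{t^2}\Omega\Big).$$
Markov's inequality with $t=c\,\Omega\varepsilon$ proves the upper bound for $\varepsilon\ge C/L$.

For the lower bound take $F=\sum\varphi_1(x_i)$ and $0<t\le\kappa_2\Omega$, with $\kappa_2$ small. By (20), the mean empirical measure of $u$ is close to $\operatorname{Vol}$, so $J\approx N$. From (7), (4) and Lemma 10, for $|s|\le1$,
$$|\phi''(s)|\lesssim\|\nabla u\|_2^2+N+\frac{\omega^2}N\,\mathbb E_u\sum_{i\ne j}\big(G(x_i,x_j)+C_0\big)\le q(u)+E+N+C_0N\omega^2\lesssim N\Omega^2.$$
Inequality (8) with $s_0=t/\Omega$ now gives $\operatorname{Var}_uF\gtrsim N/\Omega$. Also, (20) gives $|\mathbb E_uF|+|\mathbb EF|\lesssim N(L^{-1}+t/\Omega)$. Consequently,
$$\log\mathbb Ee^{2t(F-\mathbb EF)}\approx\frac{t^2N}\Omega,\qquad\frac\Omega L\le t\le\kappa_2\Omega.$$
Apply the Paley–Zygmund inequality as in Section 4.5. For $\Omega/L\le t\le\kappa_2\Omega/2$, we get $F-\mathbb EF\gtrsim tN/\Omega$ with probability at least $e^{-Ct^2N/\Omega}$. Since $|\mathbb EF|\lesssim N/L$ and $|F|\lesssim NW_1$, this event implies $W_1\ge ct/\Omega-C/L$. The choice $t=C'\Omega\varepsilon$, with $C'$ large, completes the proof. ∎

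## References

[1] S. Agmon, *Lectures on exponential decay of solutions of second-order elliptic equations*, Princeton University Press, 1982.

[2] R. J. Berman, Determinantal point processes and fermions on complex manifolds: large deviations and bosonization, *Comm. Math. Phys.* 327 (2014).

[3] B. Borda, Empirical measures and random walks on compact spaces in the quadratic Wasserstein metric, *Ann. Inst. H. Poincaré Probab. Statist.* 59 (2023).

[4] B. Borda, P. Grabner and R. W. Matzke, Riesz energy, $L^2$ discrepancy, and optimal transport of determinantal point processes on the sphere and the flat torus, *Mathematika* 70 (2024).

[5] J. Breuer and M. Duits, The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles, *Adv. Math.* 265 (2014).

[6] R. Butez, S. Dallaporta and D. García-Zelada, On the Wasserstein distance between a hyperuniform point process and its mean, arXiv preprint, 2024.

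[7] D. Chafaï, A. Hardy and M. Maïda, Concentration for Coulomb gases and Coulomb transport inequalities, *J. Funct. Anal.* 275 (2018).

[8] A. Deleporte and G. Lambert, Universality for free fermions and the local Weyl law for semiclassical Schrödinger operators, arXiv:2109.02121.

[9] R. L. Frank, M. Lewin, E. H. Lieb and R. Seiringer, A positive density analogue of the Lieb–Thirring inequality, *Duke Math. J.* 162 (2013).

[10] R. Froese and I. Herbst, Exponential bounds and absence of positive eigenvalues for $N$-body Schrödinger operators, *Comm. Math. Phys.* 87 (1982).

[11] P. García Arias, Equidistribution of points in the harmonic ensemble for the Wasserstein distance, *Mathematika*; arXiv preprint, 2024.

[12] P. García Arias, Equidistribution of point processes on compact manifolds for $p$-Wasserstein metrics, arXiv:2612.29069.

[13] M. Goldman, M. Huesmann and F. Otto, Quantitative linearization results for the Monge–Ampère equation, *Comm. Pure Appl. Math.* 74 (2021).

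[14] G. Gouraud, P. Le Doussal and G. Schehr, Hole probability for noninteracting fermions in a $d$-dimensional trap, arXiv:2104.08574.

[15] A. Guillin, C. Léonard, L. Wu and N. Yao, Transportation-information inequalities for Markov processes, *Probab. Theory Related Fields* 144 (2009).

[16] L. Hörmander, The spectral function of an elliptic operator, *Acta Math.* 121 (1968).

[17] D. Jerison and G. Lebeau, Nodal sets of sums of eigenfunctions, in *Harmonic analysis and partial differential equations*, University of Chicago Press, 1999.

[18] R. Pemantle and Y. Peres, Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures, *Combin. Probab. Comput.* 23 (2014).

[19] L. Pitaevskii and S. Stringari, Uncertainty principle, quantum fluctuations, and broken symmetries, *J. Low Temp. Phys.* 85 (1991).

[20] M. Rumin, Balanced distribution-energy inequalities and related entropy bounds, *Duke Math. J.* 160 (2011).

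[21] B. Xu, Derivatives of the spectral function and Sobolev norms of eigenfunctions on a closed Riemannian manifold, *Ann. Global Anal. Geom.* 26 (2004).
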